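# TEMPORAL POOLING LAWS HOLD AT FINITE WIDTH AND AT MOVING RANKS IN RANDOM RECURRENT NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The covariance of a temporally pooled recurrent network depends on the width $N$, the stability gap $\varepsilon$, and the window $T$. Anonymous (2027) found its spectral law for intermediate windows in an ordered limit that sends $N$ to infinity first. We prove that law, with every fixed moment, when all three parameters move together. The weights may be any real or complex i.i.d. variables with ten finite moments. The only constraint on width is $N\varepsilon^2/\log N\to\infty$, which is within an arbitrarily slowly diverging factor of the stability boundary. We also determine all moments at both boundaries of the intermediate regime. A second theorem reaches below the variance-carrying part of the spectrum and gives the $k$th eigenvalue at moving ranks. For a tapered kernel and $1\ll T\ll\varepsilon^{-1/2}$, a single covariance matrix has three successive power laws, $k^{-4/3}$, $k^{-2}$, and $k^{-3/2}$, with explicit constants and with transitions at ranks $N/T^3$ and $N/T^2$.

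## 1 INTRODUCTION

Recorded activity is usually averaged over a window before its principal components are computed, and the network that produced it has finitely many units. Both facts matter near instability. We ask whether the infinite-width pooling law describes such a network, and what happens at ranks that this law does not resolve.

The zero-frequency spectrum is known at infinite width (Hu & Sompolinsky, 2022). Feng (2026) treated the equal-time covariance in a joint limit, for bounded real weights and gaps at least $N^{-1/2+\delta}$. Between these endpoints, Anonymous (2027, Theorem 1) computed the pooled moments for a circular element when $T\sqrt\varepsilon\to\infty$ and $T\varepsilon\to0$. That paper leaves open a joint finite-width law, the transfer to real matrices, all-order boundary laws, and a moving-rank law.

We address these four questions along any sequence with

$$\varepsilon\to0,\qquad N\varepsilon^2/\log N\to\infty. \tag{1}$$

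The paper makes three contributions:

1. We prove the intermediate-window law under (1), for every fixed moment and for real or complex weights. The autocorrelation conditions of the earlier theorem are removed.
2. We cover all other windows. The first boundary has an explicit product law, and the moments at the second are sums over quadrangulations of a polygon.
3. We compute the ridge effective dimension at penalties far below the critical eigenvalue scale, and deduce the three rank exponents.

The results do not cover bounded $N\varepsilon^2/\log N$ or the largest eigenvalue.

## 2 Finite-window covariance at finite width

Let $X=N^{-1/2}(\xi_{ij})_{i,j\le N}$. The entries are independent copies of a real or complex variable with

$$\mathbb E\xi=0,\qquad \mathbb E|\xi|^2=1,\qquad \mathbb E|\xi|^{10}<\infty.$$

The network is driven by standard Brownian noise:

$$dx_t=-(I-gX)x_t\,dt+dB_t,\qquad \varepsilon=1-g^2. \tag{2}$$

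A pooling kernel is a real $h\in L^1\cap L^2$ with $\|h\|_2=1$. Put $\widehat h(u)=\int h(t)e^{-iut}dt$ and $\psi=|\widehat h|^2$, so that $\psi/2\pi$ is a bounded continuous probability density. Given a stable $X$, the stationary feature $\int T^{-1/2}h(s/T)x_s\,ds$ has covariance

$$C_{T,h}=\int_{\mathbb R}T\psi(T\omega)\,(1+i\omega-gX)^{-1}(1-i\omega-gX^*)^{-1}\frac{d\omega}{2\pi}. \tag{3}$$

We set $C_{T,h}=0$ on unstable samples, whose probability tends to zero by Proposition 1 below. The eigenvalues of $C_{T,h}$ are $\lambda_1\ge\dots\ge\lambda_N$, and $m_p=N^{-1}\operatorname{tr}C_{T,h}^p$.

All parameters are deterministic functions of $N$, and $h$ is fixed. For random quantities, limits are in probability, and $\sim$ means that the ratio tends to one.

## 3 A finite-width pooling law

Let $c_p=\mathrm{Cat}_{p-1}/2^{p-1}$, where $\mathrm{Cat}_n$ is the $n$th Catalan number. Label the corners of a $2p$-gon $1,\bar1,\dots,p,\bar p$ in cyclic order. A quadrangulation has $3p-2$ edges, sides included, and each joins some $r$ to some $\bar s$. Set $\mathcal W_1=1$ and, for $p\ge2$,

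$$\mathcal W_p(x_1,\dots,x_p)=\sum_{\text{quadrangulations}}\ \prod_{\text{edges }(r,\bar s)}\frac1{1+i(x_r-x_s)}. \tag{4}$$

Let $U,U_1,U_2,\dots$ be independent with density $\psi/2\pi$.

**Theorem 1** (Joint pooling law for all windows)**.** *Assume (1), and fix an integer $p\ge1$.*

*(a) If $T\sqrt\varepsilon\to\infty$ and $T\varepsilon\to0$, then*

$$T^{1-p}\varepsilon^{2p-1}m_p\longrightarrow c_p\int\psi(u)^p\frac{du}{2\pi}. \tag{5}$$

*(b) If $T\sqrt\varepsilon\to\theta\in[0,\infty)$, then*

$$T^{-p}\varepsilon^{2p-3/2}m_p\longrightarrow c_p\int\frac{\psi(\theta u)^p}{(1+u^2)^{2p-1}}\frac{du}{2\pi}. \tag{6}$$

*(c) If $T\varepsilon\to\zeta\in(0,\infty]$, then*

$$\varepsilon^{3p-2}m_p\longrightarrow\mathbb E\,\mathcal W_p(U_1/\zeta,\dots,U_p/\zeta). \tag{7}$$

The limit in (5) is the constant $B_p(h)$ of Anonymous (2027). Every sequence of windows has a subsequence in one of the three cases.

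**Corollary 1** (Product laws)**.** *Let $M$ be an independent aspect-one Marchenko–Pastur variable. The measure $\sum_i(\lambda_i/\operatorname{tr}C_{T,h})\,\delta_{\varepsilon^2\lambda_i/T}$ converges weakly to the law of*

$$\frac M2\,\psi(U)\quad\text{in case (a)},\qquad \frac M2\,\frac{\psi(\theta V)}{(1+V^2)^2}\quad\text{in case (b)}.$$

*Here $V$ has density proportional to $\psi(\theta v)/(1+v^2)$, and we assume $\psi(0)>0$ if $\theta=0$. In case (c), with the atoms placed at $\varepsilon^3\lambda_i$, the limit is the law on $[0,27/4]$ whose moment of order $p-1$ is (7).*

**What a smaller ridge penalty sees.** Variance weighting ignores eigenvalues far below the critical scale. They remain visible in

$$d_{\rm eff}(\lambda)=\operatorname{tr}\{C_{T,h}(C_{T,h}+\lambda I)^{-1}\}.$$

Suppose $\widehat h(0)\ne0$. Call $h$ *tapered* if $|\widehat h(u)|=O(|u|^{-\gamma_0})$ for some $\gamma_0>1$. Call it *stepped* if it has bounded variation and at least one jump. Triangular, Hann, and Gaussian kernels are tapered. Boxcar and causal-exponential kernels are stepped.

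**Theorem 2** (Effective dimension at moving penalties)**.** *Assume (1).*

*(a) If $h$ is tapered or stepped and $\lambda/(T+T^3)\to\infty$, then*

$$d_{\rm eff}(\lambda)\sim N\int_{\mathbb R}\left[\sqrt{(\varepsilon+\omega^2)^2+\frac{2T\psi(T\omega)}\lambda}-(\varepsilon+\omega^2)\right]\frac{d\omega}{2\pi}. \tag{8}$$

*(b) If $h$ is tapered and $1\ll\lambda\ll T^3$, then*

$$d_{\rm eff}(\lambda)\sim\frac N{\lambda u},\qquad\text{where }u>\varepsilon\text{ solves }u^2(u-\varepsilon)=\frac1\lambda. \tag{9}$$

Neither part imposes a relation between $\lambda$ and $\varepsilon$. This uniformity allows the rank to move.

**Corollary 2** (Three rank exponents)**.** *Assume (1), let $h$ be tapered, and let $x=k/N\to0$. With $A_0=\sqrt2\,\Gamma(1/4)^2/(9\pi^{5/2})$,*

$$\lambda_k\sim2T\psi(0)\,(A_0/x)^{4/3}\qquad\text{if }\ \varepsilon^{3/2}\ll x\ll T^{-3}, \tag{10}$$

$$\lambda_k\sim\frac{2\|\widehat h\|_1^2}{\pi^4\,T\,x^2}\qquad\text{if }\ \varepsilon/T+T^{-3}\ll x\ll T^{-2}, \tag{11}$$

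$$\lambda_k\sim\Big(\frac{3\sqrt3}{4\pi x}\Big)^{3/2}\qquad\text{if }\ \varepsilon^2+T^{-2}\ll x. \tag{12}$$

*For a stepped kernel, (10) is unchanged. If also $R^{-1}\int_0^Ru|\widehat h(u)|du\to a_h>0$, then (11) holds with $\|\widehat h\|_1$ replaced by*

$$2a_h\Lambda,\qquad\Lambda=\min\{\log(xT/\varepsilon),\ \tfrac13\log(xT^3)\}. \tag{13}$$

The boxcar has $a_h=4/\pi$, and $\sqrt2e^{-t}\mathbf 1_{t\ge0}$ has $a_h=\sqrt2$. When $1\ll T\ll\varepsilon^{-1/2}$, all three ranges occur in the same matrix. For an intermediate window, the last two occur.

## 4 Proof strategy

For a circular element, grouping Wick pairings by the runs they connect gives a rational function of the frequencies. Its leading terms are the quadrangulations in (4), and its critical limit follows by dominated convergence (Appendix A).

At finite width we expand in closed walks whose runs have length at most $\lceil\sqrt{N\log N}\rceil$. Long-walk expansions and their reduction to diagrams come from Sinai & Soshnikov (1998) and Feldheim & Sodin (2010). Taking absolute values of the filter coefficients would lose cancellation between frequencies. We instead sum the lengths of the dangling chains of each diagram exactly. The result is an operator trace controlled by a Schatten norm, so the comparison is uniform over filters (Appendix B).

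Moments cannot resolve moving ranks, because the largest eigenvalues dominate them. Appendix C shows that the gap can be enlarged, separately in each frequency bin, with little change in $d_{\rm eff}$. The key estimate bounds powers of a resolvent through a subharmonic determinant. After the enlargement, the moment method applies in each bin.

## 5 Exact boundary checks

Let $\phi_h$ be the autocorrelation of $h$. Since $\mathcal W_2=[1+(x_1-x_2)^2]^{-1}$, the second moment in (7) equals

$$\int_0^\infty e^{-s}\phi_h(s/\zeta)^2ds.$$

For the boxcar this is $1-2/\zeta+2(1-e^{-\zeta})/\zeta^2$, the function $G_2$ of Anonymous (2027). For any kernel and finite $\zeta$,

$$T^{-1}\varepsilon^3m_2\to\int_0^\infty e^{-\zeta v}\phi_h(v)^2dv<B_2(h),$$

and the limit is zero when $\zeta=\infty$. Thus $T\varepsilon\to0$ is necessary for (5).

The three quadrangulations of a hexagon give

$$\mathcal W_3=\frac{3+\frac12\sum_{r<s}(x_r-x_s)^2}{\prod_{r<s}[1+(x_r-x_s)^2]},$$

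which is the scaling limit of Eq. (60) of that paper. At $\theta=0$ and $p=2$, Eq. (6) returns its boxcar constant $3/32$. Finally, $2^{3/4}A_0$ equals the tail constant $c_0$ of Feng (2026, Eq. (1.9)).

## 6 Finite-width constraints

For real or complex Ginibre matrices, Cipolloni et al. (2022, Theorem 1) show that

$$\max\Re\operatorname{spec}X=1+(1+o_{\mathbb P}(1))\sqrt{\log N/(8N)}.$$

If $\limsup N\varepsilon^2/\log N<1/2$, such a network is unstable with probability tending to one, and no stationary covariance exists. The powers of $N$ and of $\log N$ in (1) therefore cannot be improved.

**Relation to earlier covariance laws.** The closest joint limit is that of Feng (2026), which also rests on estimates for long matrix words. It gives weak convergence and the trace for the equal-time covariance, together with eigenvalues at ranks of order $N\varepsilon^{3/2}$. The exponent $4/3$ appears there in a subsequent limit. The law at $\theta=0$ in Corollary 1 appears there and in Anonymous (2027), and Feng also gives its factorization. Sending $T\to0$ sufficiently fast in our results yields the equal-time law under (1), with all moments, for unbounded weights, and at ranks $N\varepsilon^{3/2}\ll k\ll N$.

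The exponent $2$ was found at infinite width for discrete-time dynamics by Zavatone-Veth (2026). The lower-tail formulas of Anonymous (2027) anticipate (11) and the first logarithm in (13). The exponent $3/2$ belongs to the zero-frequency law of Hu & Sompolinsky (2022). Corollary 2 places all three exponents in one finite matrix and locates the transitions.

Related calculations treat two-factor traces (Erdős et al., 2018), Frobenius norms of long Ginibre powers (Seleznova & Dörnemann, 2026), pairings with prescribed runs (Kemp et al., 2011), and higher resolvent correlations (Crawford & Rosenthal, 2018).

**Discussion and limitations.** A rank exponent measured from pooled activity depends on the window and on the ranks used, even for one fixed network. We do not treat gaps that are a constant multiple of $\sqrt{\log N/N}$. For $T\varepsilon\to0$, we also leave open the crossover profile at $k\asymp N/T^2$, and stepped kernels beyond that rank. The statements are asymptotic and supply no numerical error bounds at small widths.

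## REFERENCES

Anonymous. Temporal pooling shapes covariance geometry and readout risk in random recurrent networks. Submitted to ICLR, 2027.

C. Bordenave, D. Chafaï, and D. García-Zelada. Convergence of the spectral radius of a random matrix through its characteristic polynomial. *Probability Theory and Related Fields*, 182, 2022.

G. Cipolloni, L. Erdős, D. Schröder, and Y. Xu. Directional extremal statistics for Ginibre eigenvalues. *Journal of Mathematical Physics*, 63:103303, 2022.

N. Crawford and R. Rosenthal. Eigenvector correlations in the complex Ginibre ensemble. arXiv:1805.08993, 2018.

L. Erdős, T. Krüger, and D. Renfrew. Power law decay for systems of randomly coupled differential equations. *SIAM Journal on Mathematical Analysis*, 50, 2018.

O. N. Feldheim and S. Sodin. A universality result for the smallest eigenvalues of certain sample covariance matrices. *Geometric and Functional Analysis*, 20, 2010.

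P. Feng. Covariance spectra of random linear systems near instability. arXiv:2610.34920, 2026.

Y. Hu and H. Sompolinsky. The spectrum of covariance matrices of randomly connected recurrent neuronal networks with linear dynamics. *PLOS Computational Biology*, 18:e1010327, 2022.

T. Kemp, K. Mahlburg, A. Rattan, and C. Smyth. Enumeration of non-crossing pairings on bit strings. *Journal of Combinatorial Theory, Series A*, 118, 2011.

A. Nica and R. Speicher. *Lectures on the Combinatorics of Free Probability*. Cambridge University Press, 2006.

M. Seleznova and N. Dörnemann. Large powers of Ginibre matrices: singular-value statistics via eigenvalue traces. arXiv:2611.41087, 2026.

Ya. Sinai and A. Soshnikov. Central limit theorem for traces of large random symmetric matrices with independent matrix elements. *Boletim da Sociedade Brasileira de Matemática*, 29, 1998.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

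J. A. Zavatone-Veth. Stationary covariance spectra of discrete-time non-normal random recurrent dynamics. arXiv:2606.31944, 2026.

## A CIRCULAR MOMENTS

For operators, $\|\cdot\|_p$ is the unnormalized Schatten norm. The symbol $\lesssim$ hides constants independent of $N$. The letter $C_0$ denotes such a constant and may change from line to line.

### A.1 Two reductions

**Bounded entries.** Let $\xi'=\xi\mathbf 1_{|\xi|\le N^{1/5}}$ and $\mu=\mathbb E\xi'=o(N^{-9/5})$. If $\mu\ne0$, replace $\xi'$ by $-N^{1/5}\mu/|\mu|$ on an independent event of probability $|\mu|/(N^{1/5}+|\mu|)$. The new variable is centered, differs from $\xi$ with probability $o(N^{-2})$, and has variance $\varsigma^2=1+o(N^{-8/5})$.

Divide it by $\varsigma$ and replace $g$ by $g\varsigma$. With probability tending to one $gX$ is unchanged, while $\varepsilon$ changes by a factor $1+o(1)$. We may therefore work with centered, unit-variance laws that depend on $N$ and satisfy

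$$|\xi|\le B:=2N^{1/5}.$$

**Resolvent form.** Let $R(z)=(z-X)^{-1}$ and $\Delta(z)=|z|^2-1$. A finite positive measure $\sigma$ has *gap* $\kappa>0$ if it is supported in $\{|z|\ge e^\kappa\}$. Put

$$C[\sigma]=\int R(z)R(z)^*\,\sigma(dz).$$

When $\sigma$ is $w(y)dy/2\pi$ on the line $z=1+a+iy$, we write $C(a,w)$ and $\Delta_a(y)=2a+a^2+y^2$.

Equation (3) is $g^{-2}C(a,T'\psi(T'\cdot))$ with $a=1/g-1\ge\varepsilon/2$ and $T'=gT$. Also $\Delta_a(\omega/g)=(\varepsilon+\omega^2)/g^2$. Since $g\to1$, it suffices to prove both theorems for $C(a,T\psi(T\cdot))$, with $\Delta_a(0)$ in place of $\varepsilon$.

We will repeatedly use the identity

$$|z\bar z'-1|^2=\Delta(z)\Delta(z')+|z-z'|^2. \tag{14}$$

### A.2 An exact frequency formula

Let $c$ be a standard circular element with trace $\tau$. A superscript $\circ$ indicates that $X$ has been replaced by $c$. In the Fock representation $c=\ell_1+\ell_2^*$ one has $c^j=\sum_{i=0}^j\ell_1^i\ell_2^{*(j-i)}$. Hence $\|c^j\|\le j+1$, and the resolvent series converges in norm for $|z|>1$.

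On $\ell^2(\mathbb N_0)$, let $e_z=(z^{-j-1})_{j\ge0}$ and let $S$ be the backward shift. Define the positive operators

$$b=\int e_ze_z^*\,\sigma(dz),\qquad K=\sum_{j\ge0}S^jbS^{*j}=\int\frac{|z|^2}{\Delta(z)}e_ze_z^*\,\sigma(dz).$$

Because $Se_z=e_z/z$, a gap $\kappa$ implies $SbS^*\le e^{-2\kappa}b$ and $SKS^*\le e^{-2\kappa}K$.

**Lemma 1** (Polygon formula)**.** *We have $\tau(C^\circ[\sigma])=\int\Delta^{-1}d\sigma=\operatorname{tr}b$. For $p\ge2$, with cyclic indices, let*

$$P(\mathbf z)=\prod_{r=1}^p\frac{|z_r|^2}{\Delta(z_r)(z_{r+1}\bar z_r-1)}.$$

*Then*

$$\operatorname{tr}K^p=\int P\,d\sigma^{\otimes p},\qquad\tau(C^\circ[\sigma]^p)=\int P\sum_{\mathcal D}\prod_{(r,\bar s)\in\mathcal D}\frac1{z_r\bar z_s-1}\,d\sigma^{\otimes p}. \tag{15}$$

*Here $\mathcal D$ ranges over noncrossing sets of diagonals $(r,\bar s)$ of the $2p$-gon. In particular, $\tau(C^\circ[\sigma]^2)=\operatorname{tr}K^2$.*

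*Proof.* The first moment follows from $\tau(c^jc^{*k})=\delta_{jk}$. The formula for $\operatorname{tr}K^p$ follows from $e_z^*e_{z'}=(z'\bar z-1)^{-1}$.

By the free Wick rule, $\tau(c^{j_1}c^{*k_1}\cdots c^{j_p}c^{*k_p})$ counts noncrossing pairings that join each $c$ to a $c^*$. Record the number $n_{rs}$ of pairs between the $r$th run of $c$ and the $s$th run of $c^*$. Every array supported on noncrossing sides and diagonals arises from exactly one choice of run lengths and pairing. Its weight is $\prod_r|z_r|^{-2}\prod_{r,s}(z_r\bar z_s)^{-n_{rs}}$. Now sum over $n_{rs}\ge0$ on the sides and over $n_{rs}\ge1$ on $\mathcal D$. □

Every face cut out by $\mathcal D$ has an even number of sides. Thus $|\mathcal D|\le p-2$, with equality exactly for quadrangulations.

### A.3 Localization and the Catalan constant

**Lemma 2** (Frequency localization)**.** *Let $a,w,y_0,\Omega,\Delta_0$ depend on $N$, with $\Delta_0\to0$ and $\Omega/\Delta_0\to\infty$. Suppose that:*

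- *$w\ge0$ is uniformly bounded and is supported where $|y|\le1$ and $\Delta_a(y)\ge\Delta_0$;*
- *for almost every $u$ and all $u_N\to u$, one has $w(y_0+\Omega u_N)\to v(u)$ and $\Delta_a(y_0+\Omega u_N)/\Delta_0\to D(u)\in[1,\infty)$;*
- *$(\Delta_0w/\Delta_a)(y_0+\Omega u)$ is dominated by a fixed integrable function of $u$.*

*Then*

$$\frac{\tau(C^\circ(a,w)^p)}{\Omega\Delta_0^{1-2p}}\to c_p\int v^pD^{1-2p}\frac{du}{2\pi}, \tag{16}$$

*and $\operatorname{tr}K^p\lesssim\Omega\Delta_0^{-1-p}$ for $p\ge2$.*

*Proof.* The case $p=1$ is dominated convergence. For $p\ge2$, substitute $y_r=y_0+\Omega u+\Delta_0x_r$ in (15), with $x_1=0$. The hypotheses force $|z_r|\to1$ and

$$(z_r\bar z_s-1)/\Delta_0\to D(u)+i(x_r-x_s).$$

By (14), this ratio has modulus at least $(1+(x_r-x_s)^2)^{1/2}$ on the support. The normalized integrand is therefore dominated by an integrable function of $u$ times

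$$\prod_{r=1}^p(1+(x_{r+1}-x_r)^2)^{-1/2}.$$

This product is integrable over $\mathbb R^{p-1}$ by Young's convolution inequality, since $(1+x^2)^{-1/2}\in L^{p/(p-1)}$. The bound on $\operatorname{tr}K^p$ follows.

Terms with $|\mathcal D|<p-2$ vanish in the limit. Rescaling $x$ by $D(u)$ gives (16), with $c_p$ replaced by

$$\tilde c_p=(2\pi)^{1-p}\int\mathcal W_p(0,x_2,\dots,x_p)\,dx.$$

To identify $\tilde c_p$, take $\sigma=g^{-2}d\vartheta/2\pi$ on the circle $z=e^{i\vartheta}/g$. Then $C^\circ[\sigma]=G:=\sum_jg^{2j}c^jc^{*j}$. The region where two cyclically adjacent angles are more than $1/p$ apart contributes $O(\varepsilon^{2-2p}\log^{p-1}(1/\varepsilon))$ to (15). On its complement, the preceding argument applies with $\vartheta_r=\vartheta_1+\varepsilon x_r$. Hence $\varepsilon^{2p-1}\tau(G^p)\to\tilde c_p$, with $\tilde c_1=1$.

We now derive a recursion equivalent to that of Zavatone-Veth (2026). Write $G=1+g^2cGc^*$, and read $c$ and $c^*$ as up and down steps. A noncrossing pairing matches only steps at the same height. In $(cGc^*)^p$, the steps between heights zero and one are exactly the displayed letters $c,c^*$. They may therefore be replaced by a circular element $c'$ free from $G$.

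The $k$th free cumulant of $c'Gc'^*$ is $\tau(G^k)$, by the compound free Poisson formula (Nica & Speicher, 2006). Thus $G$ has free cumulants $f_k=g^{2k}\tau(G^k)+\delta_{k1}$. In the moment–cumulant formula, partitions with three or more blocks contribute $O(\varepsilon^{3-2p})$. For $p\ge2$ this leaves

$$(1-g^{2p})\tau(G^p)=\frac p2\sum_{k=1}^{p-1}f_kf_{p-k}+O(\varepsilon^{3-2p}).$$

It follows that $\tilde c_p=\frac12\sum_{k=1}^{p-1}\tilde c_k\tilde c_{p-k}$, so $\tilde c_p=c_p$. □

## B TRANSFER TO FINITE WIDTH

Put $\kappa_0=\varepsilon/100$. For a measure with gap $\kappa$, define

$$\mathcal M_1=\operatorname{tr}b,\qquad\mathcal M_p=\kappa^{2-p}\operatorname{tr}K^p\quad(p\ge2).$$

Note that $\kappa\operatorname{tr}K\lesssim\mathcal M_1$ for $\kappa\le1$.

**Proposition 1** (Uniform comparison)**.** *Assume (1) and $|\xi|\le B$. There are events $\mathcal E$ of probability tending to one on which $X$ has spectral radius at most $e^{\kappa_0/2}$, with the following properties. Write $\mathbb E'[\cdot]=\mathbb E[\mathbf 1_{\mathcal E}\,\cdot]$. For fixed $p$, uniformly in $\kappa\in[\kappa_0,1]$ and in $\sigma$ with gap $\kappa$,*

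$$\mathbb E'\big|N^{-1}\operatorname{tr}C[\sigma]^p-\tau(C^\circ[\sigma]^p)\big|^2=o(1)\,\mathcal M_p^2. \tag{17}$$

*Uniformly in $|z|\ge e^{\kappa_0}$,*

$$\mathbb E'\big|\log|\det(I-X/z)|\big|\lesssim\log N. \tag{18}$$

### B.1 Walks and chains

Let $L=\lceil\sqrt{N\log N}\rceil$. Condition (1) gives $\kappa_0L/\log N\to\infty$ and $L/(N\kappa_0)\to0$. Let $\Pi$ project onto the coordinates $0,\dots,L$, and put

$$b^L=\Pi b\Pi,\qquad C_L=\sum_{j,k}b^L_{jk}X^jX^{*k}.$$

The estimates for $C_L$ will hold for all $\kappa\in[\kappa_0/4,1]$.

Expand the mean ($\nu=1$) or the variance ($\nu=2$) of $\operatorname{tr}C_L^p$ in matrix entries. A term consists of $\nu$ closed walks. Each has alternating forward and backward runs of lengths $j_1,k_1,\dots,j_p,k_p\ge0$. A step from $u$ to $u'$ uses the directed edge $(u,u')$ if it is forward, and $(u',u)$ if it is backward.

A forward run ends at a *peak* and a backward run ends at a *valley*. These $2p\nu$ junctions are the *turns*. Several turns may occupy one vertex.

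A nonzero term uses each of its edges at least twice, and for $\nu=2$ its walks share an edge. A *pattern* is a term with these two properties, up to relabeling of vertices. Its graph is connected. If it has $n$ steps, $e$ edges, and $v$ vertices, put $\chi=e-v+1$ and $q=n-2e$. The pattern contributes

$$\frac{(N)_v}{N^v}\,N^{1-\chi-q/2}\,\mathsf m\prod b^L_{j_rk_r},\qquad|\mathsf m|\le2B^q. \tag{19}$$

Here $(N)_v$ is the falling factorial, and $\mathsf m$ is the mean or covariance of the products of entries.

Each run follows a directed path from a valley to a peak, in one direction or the other. At every vertex, therefore,

$$\text{incoming multiplicity}-\text{outgoing multiplicity}=2(\#\text{peaks}-\#\text{valleys}). \tag{20}$$

A vertex is *plain* if it has no turn, one incoming edge, and one outgoing edge. Erasing plain vertices merges edges into *chains*, each of constant multiplicity. A chain is *light* if its multiplicity is two, and *heavy* otherwise.

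A *tip* is a vertex with exactly one turn and exactly one chain end. By (20), its chain is light. That chain is used only by the two runs meeting at the turn, and we call it *pendant*. The other light chains are *inner*. Changing the length of a pendant chain preserves $\chi$, $q$, and $\mathsf m$.

Call a pattern *trivial* if it has no edges, or if it is one chain joining two tips. The latter requires $p=\nu=1$. Trivial patterns have $\chi=q=0$.

**Lemma 3** (Number of inner chains)**.** *A nontrivial pattern has at most $2\chi+p\nu-2$ inner chains.*

*Proof.* After erasing the plain vertices, delete the light chains and call the remaining components *clusters*. For a cluster $x$, let $\chi_x$ be its cycle rank, $d_x$ its number of light chain ends, and $t_x$ its number of turns. If there are $e_l$ light chains, Euler's formula gives

$$\sum_x(4-d_x-4\chi_x)=2e_l+4-4\chi.$$

We claim that each summand is at most $t_x$, except at a tip, where it equals $t_x+2$.

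- If $\chi_x\ge1$, this is immediate.
- If the cluster is a tree with at least one heavy chain, it has two leaves. At each leaf, (20) gives $3\le2(d+t)$, where $d$ and $t$ count the light ends and turns there. Hence $d_x+t_x\ge4$.
- If the cluster is one vertex without heavy chains, then $d_x\ge1$, and (20) makes $d_x+t_x$ even. The value two would make the vertex plain or a tip.

With $n_{\rm tip}$ tips we obtain $2e_l+4-4\chi\le2p\nu+2n_{\rm tip}$. The number of inner chains is $e_l-n_{\rm tip}$. □

The *shape* of a pattern is obtained by resetting every light chain to length two. It has the same $\chi$ and $q$. A pattern is determined by its shape and its light chain lengths.

**Lemma 4** (Number of shapes)**.** *For given $\chi$ and $q$, nontrivial patterns whose runs have length at most $L$ have at most $C_0^{1+\chi+q}\chi^\chi L^{q/2}$ shapes, where $0^0=1$.*

*Proof.* Let a shape have $m$ steps and $v'$ vertices. At most $3q$ steps are heavy, so Lemma 3 gives $m\le C_0(1+\chi+q)$. Also $m\le8pL$ and $v'\le m$. There are at most $C_0^m$ choices of run lengths. Fix one, with walk lengths $n_1,\dots,n_\nu$.

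Let $H$ be a symmetric $m\times m$ matrix whose entries on and above the diagonal are independent, equal to $2$ with probability $1/3$ and to $-1$ otherwise. These entries are centered, and all their higher moments are at least one. Every term of $\mathbb E\prod_i\operatorname{tr}H^{n_i}$ is thus nonnegative, and each shape contributes at least $(m)_{v'}\ge(m/\mathrm e)^{v'}$.

The bound $\Pr\{\|H\|>C_0(\sqrt m+t)\}\le4e^{-t^2}$ (Vershynin, 2018, Corollary 4.4.8) shows that this expectation is at most $(C_0\sqrt m)^m$. The number of shapes with $m$ steps is therefore at most

$$C_0^mm^{m/2-v'}\le C_0^mm^{\chi+q/2}.$$

Use $(1+\chi+q)^\chi\le\chi^\chi e^{1+q}$ on the factor $m^\chi$, use $m\le8pL$ on $m^{q/2}$, and sum over $m$. □

### B.2 Summing pendant chains

**Lemma 5** (Pendant sums)**.** *Fix a nontrivial shape and inner chain lengths with sum $\ell$. Uniformly in real $\vartheta$,*

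$$\Big|\sum_{\text{pendant lengths}}e^{iv\vartheta}\prod b^L_{j_rk_r}\Big|\lesssim e^{-\kappa\ell}(\operatorname{tr}K^p)^\nu.$$

*If one pendant length is required to exceed an integer $t\ge0$, the bound gains a factor $e^{-\kappa t}$.*

*Proof.* Let $K_L=\sum_{j=0}^LS^jb^LS^{*j}$. We first show that

$$\|S^sK_LS^{*s}\|_p\le4e^{-\kappa s}\|K\|_p. \tag{21}$$

The left side vanishes for $s>L$. For $s\le L$, use

$$b^L\le2b+2\Pi^\perp b\Pi^\perp,\qquad\|\Pi^\perp b\Pi^\perp\|_p=\|S^{L+1}bS^{*(L+1)}\|_p\le e^{-2\kappa L}\|K\|_p.$$

These give the bound $2(e^{-2\kappa s}+(L+1)e^{-2\kappa L})\|K\|_p$, which implies (21) for large $N$.

The sum in the lemma factors over the walks, so consider one walk. Let $s_r,s_r'$ count the nonpendant steps of its $r$th forward and backward runs. Let $\alpha_r$ be the pendant length at the valley preceding the $r$th forward run, and $\alpha_r'$ the pendant length at the $r$th peak. Each ranges over the positive integers at a tip and is zero otherwise. Then

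$$j_r=\alpha_r+s_r+\alpha_r',\qquad k_r=\alpha_r'+s_r'+\alpha_{r+1}.$$

Moreover, $v$ is a constant plus the sum of all pendant lengths. Up to a phase, the sum equals

$$\operatorname{tr}\prod_{r=1}^pD_rS^{s_r}K_rS^{*s_r'},\qquad K_r=\sum_jd_{r,j}S^jb^LS^{*j},$$

where $D_r$ is a diagonal contraction and $|d_{r,j}|\le1$.

By Cauchy–Schwarz, $K_r=K_L^{1/2}Y_rK_L^{1/2}$ with $\|Y_r\|\le1$. Hölder's inequality and (21) bound the trace by

$$\prod_r\|S^{s_r}K_L^{1/2}\|_{2p}\,\|S^{s_r'}K_L^{1/2}\|_{2p}\le4^pe^{-\kappa\sum_r(s_r+s_r')/2}\operatorname{tr}K^p.$$

Summed over all walks, $\sum_r(s_r+s_r')\ge2\ell$. For the last assertion, absorb $t$ steps of the pendant chain into each of its two runs. □

The falling factorial in (19) is a superposition of these phases. Indeed, coefficient extraction gives

$$\frac{(N)_v}{N^v}=\int_{-\pi}^\pi e^{iv\vartheta}\varphi(\vartheta)\,d\vartheta,\qquad\varphi(\vartheta)=\frac{N!}{2\pi N^N}\exp(Ne^{i\vartheta}-iN\vartheta). \tag{22}$$

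Here $\int\varphi=1$, and Stirling's formula gives $\int|\varphi|\lesssim1$ and $\int|\vartheta\varphi|\lesssim N^{-1/2}$.

### B.3 Proof of Proposition 1

**Error terms.** Only $\ell\le2pL$ and $\chi\le2pL$ occur. If there are $e_i$ inner chains, the sum of $e^{-\kappa\ell}$ over their lengths is therefore at most

$$e^{2p\chi}(\kappa+\chi/L)^{-e_i}.$$

By Lemma 3, this is at most $\kappa^{2-p\nu}$ for $\chi=0$. For $\chi\ge1$, use also $\kappa\chi/L\le(\kappa+\chi/L)^2\le C_0$ to bound it by

$$C_0^\chi\,\kappa^{-p\nu}\Big(\frac L{\kappa\chi}\Big)^{\chi-1}.$$

Combine this with (19), (22), and Lemmas 4 and 5. The nontrivial patterns with given $(\chi,q)$ contribute in absolute value at most

$$C_0N\kappa^{2-p\nu}(\operatorname{tr}K^p)^\nu\,\varrho^{\,q}\times\begin{cases}1,&\chi=0,\\(N\kappa^2)^{-1}\varrho^{\,\chi-1},&\chi\ge1,\end{cases} \tag{23}$$

where

$$\varrho=C_0\Big(\frac L{N\kappa_0}+B\sqrt{\frac LN}\Big)\to0.$$

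For $\nu=2$, summation gives $\operatorname{Var}(N^{-1}\operatorname{tr}C_L^p)\lesssim\mathcal M_p^2/(N\kappa^2)$. For $\nu=1$, the terms with $(\chi,q)\ne(0,0)$ sum to $o(N\mathcal M_p)$.

**Main terms.** Patterns with $\nu=1$ and $\chi=q=0$ traverse each edge of a tree once in each direction. They have $\mathsf m=1$ and correspond bijectively to the noncrossing Wick pairings. If $(N)_v/N^v$ is replaced by one, their sum is $N\tau((C_L^\circ)^p)$.

To bound the effect of this replacement, write

$$\frac{(N)_v}{N^v}-1=\int\varphi(\vartheta)\int_0^\vartheta iv\,e^{iv\vartheta'}d\vartheta'\,d\vartheta.$$

Here $v$ equals $1+\ell$ plus the pendant lengths. Write each pendant length as $\alpha=\sum_{t\ge0}\mathbf 1_{\alpha>t}$. Lemma 5 then shows that the factor $v$ costs $O(\ell+\kappa^{-1})$. After summing the inner lengths, the error is $O(N^{-1/2}\kappa^{-1})N\mathcal M_p=o(N\mathcal M_p)$.

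The empty pattern causes no error. The other trivial patterns cause an error at most $\sum_jj^2b_{jj}\lesssim\kappa^{-2}\operatorname{tr}b=o(N\mathcal M_1)$. This proves (17) for $C_L$ and $C_L^\circ$, with the full expectation.

**Removing the cutoff.** Apply the case $p=1$ to the uniform measure on $|z|=e^{\kappa_0/4}$:

$$\mathbb E\sum_{j\le L}e^{-\kappa_0j/2}\|X^j\|_2^2\lesssim N/\kappa_0=o(N^2).$$

Hence $\mathcal E=\{\|X^j\|\le Ne^{\kappa_0j/4}\text{ for all }j\le L\}$ has probability tending to one. On $\mathcal E$ we have $\|X^L\|\le e^{\kappa_0L/2}$, and so

$$\|X^j\|\le Ne^{\kappa_0j/2}\qquad\text{for every }j.$$

This bounds the spectral radius. The same bound holds for $c^j$.

For $|z|\ge e^{\kappa_0}$, the series for $zR(z)$ has norm at most $N^2$ and tail at most $N^2e^{-\kappa_0L/2}$. Removing the cutoff therefore changes either normalized trace by $O(N^{4p}e^{-\kappa_0L/2}b_{00}^p)$. Since $b_{00}^p\le\mathcal M_p$, Eq. (17) follows.

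**The determinant.** Let $Z=\sum_{j=1}^Ld_j\operatorname{tr}X^j$ with $|d_j|\le e^{-\kappa j}$. Its mean and variance are sums over patterns with $p=1$ in which each walk has one empty run. Such patterns have no tips, have $\chi\ge1$, and carry coefficients of modulus at most $e^{-\kappa\ell}$. Thus (23) applies without the factor $(\operatorname{tr}K^p)^\nu$, and gives $\mathbb E|Z|^2\lesssim\kappa^{-2}$.

On $\mathcal E$,

$$-\log|\det(I-X/z)|=\Re\int_0^\infty\sum_{j=1}^L(e^sz)^{-j}\operatorname{tr}X^j\,ds+o(1).$$

The integrand has $L^2$ norm $O((\kappa_0+s)^{-1})$ for $s\le1/2$, and $O(e^{-s})$ afterwards. This proves (18). □

### B.4 Proof of Theorem 1 and Corollary 1

Let $\Delta_0=\Delta_a(0)$. The measures below have gap $\kappa=\Delta_0/4$.

For (a) and (b), divide the covariance by $T$. Apply Lemma 2 to $w(y)=\psi(Ty)\mathbf 1_{|y|\le1}$ with $y_0=0$.

- In (a), take $\Omega=1/T$. Then $v=\psi$ and $D=1$, and the dominating function is $\psi$.
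- In (b), take $\Omega=\sqrt{\Delta_0}$. Then $v(u)=\psi(\theta u)$ and $D(u)=1+u^2$, and the dominating function is $\|\psi\|_\infty/(1+u^2)$.

The frequencies $|y|>1$ add an operator of norm $O(1)$ to $C^\circ$ and an operator of trace $O(1)$ to $K$. Both are negligible by the triangle inequality, because $\Omega/\Delta_0\to\infty$. Hence $\mathcal M_p\lesssim\Omega\Delta_0^{1-2p}$, and Proposition 1 gives (5) and (6).

In (c), $\sigma$ is the law of $1+a+iU/T$. After multiplication by $\Delta_0^{3p-2}$, the second integrand in (15) is uniformly bounded and tends to $\mathcal W_p(U_1/\zeta,\dots,U_p/\zeta)$. The case $p=1$ is immediate from Lemma 1. Since $\mathcal M_p\lesssim\Delta_0^{2-3p}$, Proposition 1 gives (7).

Finally, $\mathbb E(M/2)^{p-1}=c_p$, and $|\mathcal W_p|$ is at most the number $\frac1{2p-1}\binom{3p-3}{p-1}\le(27/4)^{p-1}$ of quadrangulations. The limiting laws are compactly supported, so the method of moments proves Corollary 1. □

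## C MOVING PENALTIES AND MOVING RANKS

### C.1 The effective-dimension functional

For $A\ge0$, let $\mathfrak d(A)=\operatorname{tr}A(I+A)^{-1}$. This functional is monotone, and

$$\mathfrak d(A)\le\log\det(I+A),\qquad0\le\operatorname{tr}A-\mathfrak d(A)\le\operatorname{tr}A^2,\qquad\mathfrak d(sA)\le s\,\mathfrak d(A)\ \ (s\ge1).$$

It is also nearly additive:

$$0\le\sum_m\mathfrak d(A_m)-\mathfrak d\Big(\sum_mA_m\Big)\le\sum_{m\ne m'}\operatorname{tr}A_mA_{m'}. \tag{24}$$

To see this, split the Gram matrix $(A_m^{1/2}A_{m'}^{1/2})_{m,m'}$ into its block-diagonal part $D$ and the remainder $O$. Put $G=(I+D)^{-1}$. Since $\operatorname{tr}GOG=0$, the resolvent identity expresses the difference in (24) as $\operatorname{tr}GO(I+D+O)^{-1}OG$. This lies in $[0,\|O\|_2^2]$. Countable sums follow by taking limits.

For a matrix-valued function $V$, define

$$[V]_w=\mathfrak d\Big(\int w\,VV^*\frac{dy}{2\pi}\Big)^{1/2}.$$

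By (24), $[V]_w^2$ is subadditive in $w$. We also have $[V_1+V_2]_w\le[V_1]_w+[V_2]_w$. This follows by applying $\mathfrak d$ to the integral of

$$(V_1+V_2)(V_1+V_2)^*\le(1+t)V_1V_1^*+(1+t^{-1})V_2V_2^*$$

and optimizing over $t>0$.

### C.2 Enlarging the gap

**Lemma 6** (Resolvent powers)**.** *Uniformly in $|z_0|\ge e^{\kappa_0}$, $r\in[\kappa_0,1/2]$, and $k\ge1$,*

$$\mathbb E'\log\det\Big(I+r^3\sum_{j=0}^{k-1}r^{2j}R(z_0)^{j+1}R(z_0)^{*(j+1)}\Big)\lesssim kNr^2.$$

*Proof.* Put

$$\mathcal L(z)=\log\det\big((z-X)(z-X)^*+r^3\big)-N\log|z|^2.$$

We use the orthogonality of distinct minors of $X$, as in Bordenave et al. (2022). An $s\times s$ minor has second absolute moment $s!/N^s$. Expand the determinant by Cauchy–Binet, and then expand each minor of $z-X$ in minors of $X$. This gives

$$\mathbb Ee^{\mathcal L(z)}=\sum_{m=0}^N\binom Nm|z|^{-2m}\sum_{j=0}^m\binom mj^2r^{3j}\frac{(m-j)!}{N^{m-j}}=\sum_{m=0}^N\frac{(N)_m}{N^m|z|^{2m}}\sum_{j=0}^m\binom mj\frac{(Nr^3)^j}{j!}.$$

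The last inner sum is at most $e^{2\sqrt{mNr^3}}$, and $(N)_m/N^m\le2e^{-m^2/2N}$. For $|z|\ge1-r$ and $m=Nrt$, the $m$th term is thus at most

$$2\exp\{Nr^2(-t^2/2+4t+2\sqrt t)\}.$$

Since $\log N\lesssim Nr^2$, Jensen's inequality yields

$$\mathbb E'\mathcal L(z)\le\log(1+\mathbb Ee^{\mathcal L(z)})\lesssim Nr^2. \tag{25}$$

Let $J_u$ be the $k\times k$ upper shift with $u\in\mathbb C$ in its lower-left corner. Set

$$Y_u=I_k\otimes(z_0-X)+rJ_u\otimes I_N.$$

The function $\log\det(Y_uY_u^*+r^3)$ is subharmonic in $u$, being the logarithm of a sum of squared moduli of polynomials. For $|u|=1$, the matrix $J_u$ is unitary, and its eigenvalues are the $k$th roots of $u$. The submean inequality and the harmonicity of $\log|z|$ give

$$\log\det(I+r^3Y_0^{-1}Y_0^{-*})\le k\int_0^{2\pi}\mathcal L(z_0+re^{i\vartheta})\frac{d\vartheta}{2\pi}-2k\log|\det(I-X/z_0)|.$$

The first diagonal block of $Y_0^{-1}Y_0^{-*}$ is the sum in the lemma. Eigenvalue interlacing, (25), and (18) complete the proof. □

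**Lemma 7** (One doubling of the gap)**.** *Fix $\beta\in(2/5,1/2)$. For $\varepsilon/2\le s\le10^{-2}$, let*

$$E_s(y)=R(1+s+iy)-R(1+2s+iy).$$

*If $w\ge0$ is supported in an interval of length at most $s$ and $\int w\le\mu\le10^{-2}$, then*

$$\mathbb E'[E_s]_w^2\lesssim Ns^2(\mu/s^3)^\beta. \tag{26}$$

*If instead $0\le w\le\eta^2\mathbf 1_I$ for an interval with $|I|\ge s$, and $\eta^2s\le10^{-2}$, then*

$$\mathbb E'[E_s]_w^2\lesssim N|I|\,\eta^{2\beta}s^{1-2\beta}. \tag{27}$$

*Proof.* Let $y_0$ be the midpoint of the interval, and put $z_0=1+2s+iy_0$ and $t=\mu/s^3$. On $\mathcal E$, Taylor expansion gives

$$E_s(y)=\sum_{j\ge1}f_j(y)R(z_0)^{j+1},\qquad|f_j(y)|\le2(6s/5)^j.$$

The constant term cancels. On the circle $|z-z_0|=9s/5$, Proposition 1 gives $\mathbb E'\|R(z)\|_2^2\lesssim N/s$. By Cauchy's formula and $\mathfrak d\le\operatorname{tr}$, the terms $j\ge k$ satisfy

$$\mathbb E'\Big[\sum_{j\ge k}f_jR(z_0)^{j+1}\Big]_w^2\lesssim Ns^2t\,(4/9)^k.$$

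If $t\le1$, taking $k=1$ proves (26).

Otherwise take $k=1+\lceil2\log t\rceil$, so that this bound is $O(Ns^2)$. Put $r=3(\mu s^2)^{1/5}\in[3s,1/2]$, and let $V$ be the sum of the terms $j<k$. By Cauchy–Schwarz,

$$\int w\,VV^*\,dy\le C_0\,\mu\frac{s^2}{r^2}\sum_{j<k}r^{2j}R(z_0)^{j+1}R(z_0)^{*(j+1)}.$$

Since $\mu s^2/r^2\le r^3$, Lemma 6 gives

$$\mathbb E'[V]_w^2\lesssim kNr^2\lesssim Ns^2t^{2/5}(1+\log t).$$

This proves (26). For (27), divide $I$ into at most $2|I|/s$ intervals of length at most $s$, and use $\mu=\eta^2s$ on each. □

### C.3 Proof of Theorem 2(a)

Put

$$\eta^2=T/\lambda,\qquad w(y)=\eta^2\psi(Ty),\qquad F(\Delta,w)=\sqrt{\Delta^2+2w}-\Delta.$$

Then $\eta\to0$ and $T\eta\to0$. We must show that $\mathfrak d(C(a,w))\sim N\int F(\Delta_a,w)\,dy/2\pi$. The function $F$ is concave in $w$, decreasing and $1$-Lipschitz in $\Delta$, and comparable to $w/(\Delta+\sqrt w)$.

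**An envelope.** Let $\bar\psi(u)=(1+u^2)^{-\gamma}$, with $1<\gamma<\gamma_0$ for a tapered kernel and $\gamma=1$ for a stepped one. The ratio $\psi/\bar\psi$ is bounded and uniformly continuous. In the stepped case this holds because the ratio equals $|\widehat h|^2+|\widehat{dh}|^2$ and $dh$ is a finite measure. We claim that

$$\int F(\Delta_a,w)\,dy\asymp\int F(\Delta_a,\eta^2\bar\psi(Ty))\,dy. \tag{28}$$

The upper bound is clear. For the lower bound, let $f(u)$ be the right-hand integrand at $y=u/T$. It is even and decreasing in $|u|$. By concavity, the left-hand integrand is at least a constant times $f\psi/\bar\psi$.

For a tapered kernel, $f/\bar\psi^{1/2}$ is decreasing in $|u|$ and $\bar\psi^{1/2}$ is integrable. Any fixed neighborhood of zero therefore carries a fixed fraction of $\int f$. Since $\psi(0)>0$, Eq. (28) follows.

For a stepped kernel, Wiener's lemma says that the mean of $|\widehat{dh}|^2$ over $[-R,R]$ tends to the sum of the squared jumps. Together with $\psi(0)>0$, this gives $\int_{-R}^R\psi/\bar\psi\gtrsim R$ for all $R>0$. Integration over the level sets of $f$ proves (28).

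**Bins.** Choose $\eta\ll\Omega\ll\min(\sqrt\eta,1/T)$. For $m\in\mathbb Z$, set $y_m=m\Omega$ and

$$I_m=[y_m,y_{m+1}),\qquad\eta_m^2=\eta^2\bar\psi(Ty_m),\qquad n_m=\frac{N\Omega\,\eta_m^2}{\eta_m+\Delta_a(y_m)}.$$

We have $\eta_m+y_m^2\gtrsim\min(\eta,T^{-2})\gg\Omega^2$. Hence, uniformly in $m$ and in $y=y_m+O(\Omega)$,

$$w(y)=w(y_m)+o(\eta_m^2),\qquad\eta^2\bar\psi(Ty)\sim\eta_m^2,\qquad y^2=y_m^2+o(\eta_m+y_m^2). \tag{29}$$

By (28), $n:=\sum_mn_m$ is comparable to the claimed value of $d_{\rm eff}$.

**Step 1: enlarge the gap.** Fix $\delta\in(0,1)$. If $\Delta_a(y_m)<\delta\eta_m$, let $a_m$ be the number of the form $2^Ja$ in $[\delta\eta_m,2\delta\eta_m)$. Otherwise let $a_m=a$. Put

$$C_m=C(a_m,w\mathbf 1_{I_m}),\qquad\Delta_m=\Delta_{a_m}(y_m).$$

A bin that moves has $n_m\asymp N\Omega\eta_m$. In each such bin, sum the square roots of (27) over $s=a,2a,\dots,a_m/2$. Subadditivity over bins then gives

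$$\mathbb E'\Big(\mathfrak d(C(a,w))^{1/2}-\mathfrak d\big(\textstyle\sum_mC_m\big)^{1/2}\Big)^2\lesssim\delta^{1-2\beta}n. \tag{30}$$

Replacing $a$ by $a_m$ on each bin changes $N\int F$ by $O(\delta n)$. The constants in these two estimates do not depend on $\delta$.

In Steps 2 and 3, constants may depend on $\delta$. By construction and (29),

$$\Delta_m\ge\delta\eta_m,\qquad\Delta_{a_m}(y)\sim\Delta_m\ \text{ for }y=y_m+O(\Omega),\qquad N\Omega\eta_m^2/\Delta_m\lesssim n_m.$$

**Step 2: decouple the bins.** On $I_m$, write $\Delta=\Delta_{a_m}$ and $f=w/\Delta$. Lemma 1 and (14) give

$$\tau(C_m^\circ C_{m'}^\circ)\lesssim\int_{I_m}\int_{I_{m'}}f(y)f(y')\Big[1+\frac1{\Delta(y)\Delta(y')+(y-y')^2}\Big]dy'\,dy. \tag{31}$$

On $I_m$ we have $f\lesssim\min(\eta_m,\eta^2/y^2)$, and $N\int_{I_m}f\lesssim n_m$. In particular $\int f\to0$. The term $1$ in (31) thus contributes $o(n/N)$ in total.

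For the other term, fix $y\in I_m$ and integrate in $y'$. The integral over $I_m$ and its two neighbors is $O(1)$, because there $f\lesssim\eta_m\lesssim\Delta$. The integral over $|y'-y|\ge d$ is $O(\eta/d)$. Hence the full integral is $O(1)$, and the integral outside $I_m$ is

$$O\big(\min\{1,\ \eta/\operatorname{dist}(y,\partial I_m)\}\big).$$

The average of this bound over $I_m$ tends to zero, since $\eta\ll\Omega$. Therefore

$$N\sum_{m,m'}\tau(C_m^\circ C_{m'}^\circ)\lesssim n,\qquad N\sum_{m\ne m'}\tau(C_m^\circ C_{m'}^\circ)=o(n).$$

For $p=2$, Eq. (17) is a uniform relative error bound, because $\mathcal M_2=\tau(C^\circ[\sigma]^2)$. Apply it to $\sum_mC_m$ and to each $C_m$, and subtract. By (24),

$$\mathbb E'\Big|\mathfrak d\big(\textstyle\sum_mC_m\big)-\sum_m\mathfrak d(C_m)\Big|=o(n). \tag{32}$$

**Step 3: evaluate one bin.** We claim that, uniformly in $m$,

$$\mathbb E'\Big|\mathfrak d(C_m)-N\int_{I_m}F(\Delta_{a_m},w)\frac{dy}{2\pi}\Big|=o(n_m). \tag{33}$$

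It suffices to consider sequences $m=m_N$ along which the bounded quantities $\eta_m/\Delta_m$ and $w(y_m)/\Delta_m^2$ converge.

Suppose $\eta_m/\Delta_m\to0$. Then (31) gives

$$N\tau((C_m^\circ)^2)\lesssim N(\eta_m^2/\Delta_m)^2\,\Omega(\Omega+\Delta_m^{-1})=o(n_m).$$

By Proposition 1 with $p=2$, we may replace $\mathfrak d(C_m)$ by $\operatorname{tr}C_m$. Since $F=(1+o(1))w/\Delta$ on the bin, the case $p=1$ proves (33).

Otherwise $\Delta_m\asymp\eta_m\ll\Omega$ and $n_m\asymp N\Omega\Delta_m$. Let $t=\lim w(y_m)/\Delta_m^2$. Apply Lemma 2 to the weight $w\mathbf 1_{I_m}/\Delta_m^2$, with $y_0=y_m$ and with $\inf_{I_m}\Delta$ as the gap scale. Proposition 1 with $\kappa=\Delta_m/4$ then gives

$$\frac{\operatorname{tr}C_m^p}{N\Omega\Delta_m}\to\frac{c_pt^p}{2\pi}\qquad(p\ge1)$$

in mean square on $\mathcal E$. By the method of moments for the variance-weighted spectral measure,

$$\frac{\mathfrak d(C_m)}{N\Omega\Delta_m}\to\frac t{2\pi}\,\mathbb E\frac1{1+tM/2}=\frac{\sqrt{1+2t}-1}{2\pi}.$$

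The bound $\mathfrak d(C_m)\le\operatorname{tr}C_m$ supplies uniform integrability, so (33) holds.

Sum (33), combine it with (30) and (32), and let first $N\to\infty$ and then $\delta\downarrow0$. This proves (8). □

### C.4 Proof of Theorem 2(b)

Put $\rho=\lambda^{-1/3}$, so that $\rho\to0$ and $T\rho\to\infty$. Passing to a subsequence, assume that $\rho/\varepsilon$ has a limit in $[0,\infty]$.

If the limit is finite, then $T\varepsilon\to\infty$, and Corollary 1 applies with $\zeta=\infty$. The limiting variable $Y$ has moments $\frac1{2j+1}\binom{3j}j$. Their generating function shows that $\Phi(t)=\mathbb E(1+tY)^{-1}$ solves $\Phi+t\Phi^3=1$, first near zero and then for all $t\ge0$ by analyticity. Hence

$$d_{\rm eff}(\lambda)\sim\frac N{\lambda\varepsilon}\,\Phi(\rho^3/\varepsilon^3),$$

which is (9) with $u=\varepsilon/\Phi$.

Suppose now that $\rho/\varepsilon\to\infty$. We must show that $d_{\rm eff}\sim N\rho^2$. Choose $\beta\in(2/5,1/2)$ with $2\gamma_0\beta>1$. On $[m/T,(m+1)/T)$, the weight $w=\rho^3T\psi(T\cdot)$ is $O(\rho^3T(1+|m|)^{-2\gamma_0})$. Sum (27) or (26) over these intervals to obtain

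$$\mathbb E'[E_s]_w^2\lesssim N\rho^2\times\begin{cases}(sT)^{1-2\beta}(\rho T)^{3\beta-2},&s\le1/T,\\(s/\rho)^{2-3\beta},&s\ge1/T.\end{cases}$$

Double $a$ until it lies in $[\delta\rho,2\delta\rho)$. Summing the square roots of these bounds shows that $(d_{\rm eff}/N\rho^2)^{1/2}$ changes by $O(\delta^{1-3\beta/2})+o(1)$ in $L^2$ on $\mathcal E$.

The enlarged gap satisfies (1) and falls under the first case. Its effective dimension is therefore $N\rho^2(1+O(\delta)+o_{\mathbb P}(1))$. Letting $\delta\downarrow0$ completes the proof. □

### C.5 Proof of Corollary 2

Suppose that for some $\alpha\in(0,1)$, some deterministic $\lambda_*$, and every $s>0$,

$$\frac{d_{\rm eff}(s\lambda_*)}k\to\frac{\pi\alpha}{\sin\pi\alpha}\,s^{-\alpha}=\int_0^\infty\frac y{y+s}\,\alpha y^{-\alpha-1}dy. \tag{34}$$

The functions $(1+y)/(s+y)$ span a dense subspace of $C[0,\infty]$. Hence the measures $\frac y{1+y}\,k^{-1}\sum_i\delta_{\lambda_i/\lambda_*}(dy)$ converge weakly on $[0,\infty]$. It follows that $k^{-1}\#\{i:\lambda_i>y\lambda_*\}\to y^{-\alpha}$ for each $y>0$, and so $\lambda_k\sim\lambda_*$.

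We verify (34) with $\lambda_*$ equal to the asserted value of $\lambda_k$. Write $\lambda=s\lambda_*$ and $\eta^2=T/\lambda$.

In the range of (10), $\eta\asymp x^{2/3}$, so $\varepsilon\ll\eta\ll\min(1,T^{-2})$. Substitute $\omega=\sqrt\eta\,v$ in (8). The rescaled integrand is $O(\min(1,v^{-2}))$, and dominated convergence gives

$$\frac{d_{\rm eff}}N\sim\frac{(2\eta^2\psi(0))^{3/4}}{2\pi}\int_{\mathbb R}\big(\sqrt{1+v^4}-v^2\big)dv=\frac{\Gamma(1/4)^2}{6\pi^{3/2}}\,(2\eta^2\psi(0))^{3/4}.$$

This is (34) with $\alpha=3/4$.

In the range of (11), $\varepsilon+T^{-2}\ll\eta\ll1/T$. Equation (8) becomes

$$\frac{d_{\rm eff}}N\sim\frac\eta{2\pi T}\int F(D(u),\psi(u))\,du,\qquad D(u)=\frac\varepsilon\eta+\frac{u^2}{T^2\eta}.$$

For a tapered kernel, the integral tends to $\sqrt2\,\|\widehat h\|_1$ by dominated convergence. This is (34) with $\alpha=1/2$.

For a stepped kernel, let $u_*=\min\{\eta/\varepsilon,(T^2\eta)^{1/3}\}$. On $|u|\le u_*$, use $0\le\sqrt{2\psi}-F\le D$. On $|u|>u_*$, use $F\le\psi/D\lesssim u_*/u^2$. The integral is therefore

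$$2\sqrt2\int_0^{u_*}|\widehat h(u)|\,du+O(1)\sim2\sqrt2\,a_h\log u_*.$$

Here $\eta\asymp xT/\Lambda$, so $\log u_*=\Lambda+O(\log\Lambda)$. This proves the version with (13).

In the range of (12), Eq. (9) gives $d_{\rm eff}\sim N\lambda^{-2/3}$. This is (34) with $\alpha=2/3$. □
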